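\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\pp}{\mathbb P}
\newcommand{\qq}{\mathbb Q}
\newcommand{\CC}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bT}{\mathbf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\title[The sharp Sobolev exponent for the stochastic wave equation]
{The sharp Sobolev exponent in transportation cost-information inequalities for the stochastic wave equation}
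\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We consider the wave equation on $\rr^3$ with a Lipschitz drift $b$ and an additive Gaussian noise, white in time with spatial covariance $|x|^{-\beta}$, $0<\beta<2$. We ask for which $s$ its law on path space satisfies a transportation inequality when a local $H^s$ norm is added to the uniform norm. For affine $b$ the answer is $s\le(5-\beta)/2$. Every other drift loses half a derivative: the $T_1$ inequality holds if and only if $s<2-\beta/2$. The same threshold is sharp for Talagrand's $T_2$ inequality when $b'$ is Lipschitz and, in case $\beta<1$, $b''$ is integrable. The loss comes from a rigidity property: a path of the solution $u$, known only modulo $L^2_tH^{2-\beta/2}_x$, determines $b'(u)$.

\vskip0.3cm
\noindent{\bf Keywords:} Stochastic wave equation; Transportation cost-information inequality; Sobolev metric; Cameron--Martin distance; Singular measures.

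\vskip0.3cm
\noindent{\bf MSC:} 60H15; 60E15; 60G30.

\section{Introduction}

This paper asks how strong the metric can be in a transportation cost-information inequality for the stochastic wave equation
\begin{equation}\label{SPDE}
\begin{cases}
\Box u(t,x)=b(u(t,x))+\dot F(t,x),\\
u(0,x)=\nu_1(x),\qquad \partial_tu(0,x)=\nu_2(x),
\end{cases}
\end{equation}
on $[0,T]\times\rr^3$. Here $\Box=\partial_t^2-\Delta$, the drift $b$ is Lipschitz, and $\dot F$ is a Gaussian noise, white in time with spatial covariance $|x|^{-\beta}$, $0<\beta<2$.

The random field solution was constructed by Dalang \cite{Dalang}. Dalang and Sanz-Sol\'e \cite{DS} showed that its critical H\"older--Sobolev exponent is $1-\beta/2$ for regular initial data. A transportation inequality, however, only involves the \emph{difference} of two coupled paths, which can be much smoother than either path.

We recall the inequalities, allowing infinite distances. Let $E$ be a Polish space and $d:E\times E\to[0,\infty]$ a lower semicontinuous metric. For probability measures $\pp,\qq$ on $E$, put
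$$
W_{p,d}(\qq,\pp):=\inf_\pi\Big(\int d^p\,d\pi\Big)^{1/p},\qquad
\bH(\qq|\pp):=\int\log\frac{d\qq}{d\pp}\,d\qq ,
$$
where $\pi$ runs over the couplings of $\qq$ and $\pp$, and $\bH(\qq|\pp)=\infty$ unless $\qq\ll\pp$.

\begin{definition}
We say that $\pp$ satisfies $\bT_p$ for $d$ if there is $C<\infty$ such that $W_{p,d}(\qq,\pp)\le\sqrt{2C\,\bH(\qq|\pp)}$ for all $\qq$.
\end{definition}

Clearly $\bT_2$ implies $\bT_1$. Talagrand \cite{Tal} proved $\bT_2$ for Gaussian measures on $\rr^n$. Feyel and \"Ust\"unel \cite{FU} extended it to Wiener space with the Cameron--Martin distance, and Djellout, Guillin and Wu \cite{DGW} obtained it for that distance for a class of finite-dimensional diffusions. For parabolic equations it has been proved for $L^2$, uniform and weighted metrics, see \cite{WZ,KS,SZ,LSZ}. For Eq.~\eqref{SPDE}, Li and Wang \cite{LW} proved $\bT_2$ for the uniform norm on all of $[0,T]\times\rr^3$, for a class of covariances containing ours.

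The norm in \cite{LW} is one in which the solution need not be finite: already for $b=0$ the paths are unbounded on $\rr^3$. In this respect the theorem of Li and Wang resembles that of Feyel and \"Ust\"unel. It is therefore natural to ask whether it also holds for the Cameron--Martin distance of the linear equation, which controls $(5-\beta)/2$ spatial derivatives, and, if not, how many derivatives can be controlled.

We show that the Cameron--Martin inequality holds only for affine $b$. For every other Lipschitz drift, $\bT_1$ holds with a local $H^s$ norm added to the uniform norm exactly when $s<2-\beta/2$. The same is true of $\bT_2$ if $b'$ is Lipschitz and, when $\beta<1$, $b''\in L^1(\rr)$. We know of no earlier result of this kind for Eq.~\eqref{SPDE}.

The necessity must rule out \emph{every} coupling. The noise produces waves of frequency $\lambda$ and amplitude $\lambda^{\beta/2-1}$, and the potential $b'(u)$ shifts their phases by an amount of order $1/\lambda$. We construct quadratic statistics which read off this shift and ignore perturbations in $L^2_tH_x^{2-\beta/2}$. High-frequency statistics have been used to identify deterministic coefficients of linear wave equations by Liu and Lototsky \cite{LL} and Ziebell \cite{Zie}, and to prove singularity of the laws of parabolic equations by Hairer, Kusuoka and Nagoji \cite{HKN}. Here the quantity recovered is random. When $b$ is strictly convex, it determines the path itself.

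For the sufficiency, the difficulty is that for $s>1$ our Lipschitz bound on the solution map is random and unbounded. In such situations the contraction principles of Riedel \cite{Rie}, Gasteratos and Jacquier \cite{GJ}, and Bailleul, Hoshino and Takano \cite{BHT} apply H\"older's inequality and give exponents $p<2$. We reach $p=2$ through a weighted version of Talagrand's Gaussian inequality.

Section 2 contains the framework and the statements, and Section 3 the proofs.

\section{Framework and main results}

\subsection{Framework}
We work under the following assumptions.

\vskip0.2cm
{\bf Hypothesis (H):}
\begin{itemize}
\item[(H.1)] $b:\rr\to\rr$ is Lipschitz with constant $K$.
\item[(H.2)] The spatial covariance is $f(x)=|x|^{-\beta}$, with $0<\beta<2$.
\item[(H.3)] $\nu_1$, $\nabla\nu_1$ and $\nu_2$ are bounded and continuous.
\end{itemize}
\vskip0.2cm

We write $\alpha:=1-\beta/2\in(0,1)$, so that the two exponents of the introduction are $1+\alpha$ and $\frac32+\alpha$. We fix the Borel version $b'(p):=\limsup_{n}n(b(p+\frac1n)-b(p))$ of the derivative.

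Let $\hat\varphi(\xi)=\int e^{-ix\cdot\xi}\varphi(x)dx$, and let $\HH$ be the completion of the Schwartz space for
$$
\|\varphi\|_\HH^2=\iint\varphi(x)f(x-y)\varphi(y)\,dxdy=\int|\hat\varphi|^2d\mu,\qquad \mu(d\xi)=c_\beta|\xi|^{\beta-3}d\xi .
$$
The noise $F$ is an isonormal process on $\HH_T:=L^2([0,T];\HH)$, whose norm we denote by $|\cdot|$. Up to a constant factor, $\varphi\mapsto f*\varphi$ is an isometry of $\HH$ onto $\dot H^{1/2+\alpha}(\rr^3)$. This space embeds in $H^{1/2+\alpha}_{\rm loc}$, since $\frac12+\alpha<\frac32$.

The fundamental solution $G(t)$ is the uniform measure of mass $t$ on the sphere of radius $t$, and $\hat G(t,\xi)=\sin(t|\xi|)/|\xi|$. Put $g_{t,x}(\tau):=G(t-\tau,x-\cdot)\one_{\{\tau<t\}}$, which is bounded in $\HH_T$ uniformly in $(t,x)$. For $h\in\HH_T$ define
$$
Ig(t):=\int_0^tG(t-\tau)*g(\tau)\,d\tau,\qquad Z(t,x):=F(g_{t,x}),\qquad Z^h(t,x):=\langle g_{t,x},h\rangle_{\HH_T}.
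$$
Thus $Z^h=I(f*h)$. The Gaussian field $Z$ has a continuous version \cite{DS}, and
\begin{equation}\label{incr}
\ee|Z(t,x)-Z(t,y)|^2\le T\int\min(4,|\xi|^2|x-y|^2)\,|\xi|^{-2}\mu(d\xi)=C|x-y|^{2\alpha}.
\end{equation}

Let $\CC$ be the Polish space of continuous functions on $[0,T]\times\rr^3$, with locally uniform convergence. Let $w$ be the free wave with data $\nu=(\nu_1,\nu_2)$. It is bounded and continuous by Kirchhoff's formula, and it has bounded local energy. Since $G$ is a positive measure, Picard iteration on backward light cones shows that, for each $z\in\CC$, the equation
$$
u=w+z+Ib(u)
$$
has a unique solution $u=\Phi(z)\in\CC$, and that $\Phi$ is continuous. By Gronwall's lemma, on every backward cone,
\begin{equation}\label{sup}
\begin{gathered}
\sup|\Phi(z)|\le C(1+\sup|z|),\\
\sup|\Phi(z)-\Phi(z')|\le\cosh(\sqrt KT)\sup|z-z'|.
\end{gathered}
\end{equation}
The solution of \eqref{SPDE} is $\Phi(Z)$. We denote its law on $\CC$ by $\pp_\nu$.

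For an open ball $B\subset\rr^3$ and $s\ge0$, the norm of the restriction space $H^s(B)$ is
\begin{equation}\label{dual}
\|g\|_{H^s(B)}=\sup\Big\{\int g\varphi:\ \varphi\in C_c^\infty(B),\ \|\varphi\|_{H^{-s}(\rr^3)}\le1\Big\}\in[0,\infty].
\end{equation}
We fix an arbitrary ball $B$ and consider the following lower semicontinuous metrics on $\CC$:
\begin{align*}
d_s(u,v)&:=\sup_{[0,T]\times\rr^3}|u-v|+\sup_{t\le T}\|u(t)-v(t)\|_{H^s(B)},\\
d_{CM}(u,v)&:=\inf\{|h|:\ h\in\HH_T,\ u-v=Z^h\}.
\end{align*}
The metric $d_0$ is equivalent to the uniform metric of \cite{LW}, and $d_{CM}$ is the Cameron--Martin distance of $Z$.

\subsection{Main results}

\begin{thm}\label{main}
Assume Hypothesis {\rm(H)} and let $s\ge0$.
\begin{itemize}
\item[(a)] If $b$ is affine, then each of $\bT_1$ and $\bT_2$ holds for $\pp_\nu$ and $d_s$ if and only if $s\le(5-\beta)/2$.
\item[(b)] If $b$ is not affine, then $\pp_\nu$ satisfies $\bT_1$ for $d_s$ if and only if $s<2-\beta/2$. For $s\ge2-\beta/2$ there is a probability measure $\qq$ with bounded density with respect to $\pp_\nu$ such that $W_{1,d_s}(\qq,\pp_\nu)=\infty$.
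\item[(c)] Suppose that $b$ is not affine and has a Lipschitz derivative. If $\beta<1$, suppose also that $b''\in L^1(\rr)$. Then $\pp_\nu$ satisfies $\bT_2$ for $d_s$ if and only if $s<2-\beta/2$.
\end{itemize}
\end{thm}

The negative assertions in (b) and (c) come from the next theorem. For an open set $O\subset(0,T)\times\rr^3$, we write $g\in L^2H^s_{\rm loc}(O)$ if $\chi g\in L^2(\rr;H^s(\rr^3))$ for all $\chi\in C_c^\infty(O)$.

\begin{thm}\label{rigid}
Under Hypothesis {\rm(H)}, there is a Borel set $\CC_0\subset\CC$ with $\pp_\nu(\CC_0)=1$ such that, for all $u,v\in\CC_0$ and every open set $O\subset(0,T)\times\rr^3$,
$$
u-v\in L^2H^{2-\beta/2}_{\rm loc}(O)\quad\Longrightarrow\quad b'(u)=b'(v)\ \text{ a.e. in }O .
$$
\end{thm}

\begin{cor}\label{cor}
Under Hypothesis {\rm(H)}, the following statements hold.
\begin{itemize}
\item[(a)] Each of $\bT_1$ and $\bT_2$ holds for $\pp_\nu$ and $d_{CM}$ if and only if $b$ is affine.
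\item[(b)] Let $b$ be strictly convex or strictly concave. Then two paths in $\CC_0$ whose difference is smooth on an open set coincide on that set. In particular, $\pp_\nu$ is singular with respect to its translate by any nonzero smooth function.
\end{itemize}
\end{cor}

\begin{remark}\label{rem}
The condition $b''\in L^1$ in Theorem \ref{main}(c) is automatic if $b$ is convex or concave near each of $\pm\infty$. Without it, the proof still gives $\bT_2$ for $s\le3/2$ when $\beta<1$. Under (H) alone, it gives $\bT_2$ for $s\le1$. We do not know whether the extra assumptions in (c) can be removed. For the sine-Gordon drift $b=-\sin$, we thus obtain the exact range of $\bT_1$ for all $\beta$, and that of $\bT_2$ for $\beta\ge1$.
\end{remark}

\section{The proofs}

\subsection{Two lemmas for the transportation inequality}

For $h$ in a Hilbert space, put $\theta(h):=\sqrt{1+|h|^2}-1$. This function is comparable to $\min(|h|,|h|^2)$, and it satisfies $\theta(h)\le|h|$, $|\nabla\theta|\le1$ and $|\nabla\theta|^2\le2\theta$.

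The first lemma adds an unbounded weight to Talagrand's inequality. Its first step is a $U$-bound in the sense of \cite{HZ}; estimates of this type were used to prove $\bT_2$ in \cite{CGW}. Its last step is the argument of Bobkov, Gentil and Ledoux \cite{BGL}.

\begin{lem}\label{gauss}
Let $\gamma$ be the standard Gaussian measure on $\rr^n$. Let $N:\rr^n\to[1,\infty)$ be convex and $1$-Lipschitz, with $\int N\,d\gamma\le m$, and put
$$
c(x,y):=|x-y|^2+N(x)\,\theta(x-y).
$$
There is a constant $C$, depending only on $m$, such that every probability measure $\gamma'$ on $\rr^n$ satisfies
$$
\inf_\pi\int c\,d\pi\le C\,\bH(\gamma'|\gamma),
$$
where $\pi$ runs over the couplings with first marginal $\gamma'$ and second marginal $\gamma$.
\end{lem}

\begin{proof}
Integrals are taken with respect to $\gamma$, and constants depend only on $m$. The functions $g,v$ below are bounded and locally Lipschitz, with gradient in $L^2(\gamma)$.

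\emph{Step 1: a weighted Poincar\'e inequality.}
Gaussian concentration gives $\int e^{N^2/8}\le C$. The variational formula for the entropy and Gross's inequality $\Ent(v^2)\le2\int|\nabla v|^2$ then give
\begin{equation}\label{U}
\int N^2v^2\le16\int|\nabla v|^2+C\int v^2 .
\end{equation}
Let $g>0$ with $\int g^2=1$, and let $a\in\rr$. Taking $v=(g-a)/\sqrt N$, we get
$$
\int N(g-a)^2\le32\int\frac{|\nabla g|^2}N+C_1\int\frac{(g-a)^2}N .
$$
Put $R:=\max(2m,\sqrt{2C_1})$ and $A:=\{N<R\}$, a nonempty open convex set. Outside $A$ we have $C_1/N\le N/2$, so that part of the last integral is absorbed by the left side. Let $a$ be the mean of $g$ on $A$. The Gaussian Poincar\'e inequality on a convex set \cite{BL} gives
$$
\int_A(g-a)^2\le\int_A|\nabla g|^2\le R\int\frac{|\nabla g|^2}N .
$$
Hence $\int N(g-a)^2\le C\int|\nabla g|^2/N$. Since $a>0$, we have $|1-a|\le\|g-a\|_2$, and therefore
\begin{equation}\label{WP}
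\int N(g-1)^2\le C\int\frac{|\nabla g|^2}N .
\end{equation}

\emph{Step 2: a modified logarithmic Sobolev inequality.}
Let $\eps=1/30$. We claim that, for $g>0$,
\begin{equation}\label{MLS}
\Ent(g^2)\le C\DD(g),\qquad \DD(g):=\int|\nabla g|^2\Big(\frac1N+\one_{\{|\nabla g|>\eps Ng\}}\Big).
\end{equation}
By homogeneity we may assume $\int g^2=1$. Put $v:=(g-1)_+\min(1,g/N)$. Then $\int v^2\le1$, and $\int v^2\le C\DD(g)$ by \eqref{WP}. On $\{g\le2\}$ we have $|\nabla v|\le3|\nabla g|/N+2|g-1|$ a.e. On $\{g>2\}$ we have
$$
|\nabla v|\le v\Big(\frac{3|\nabla g|}g+1\Big)\le3\eps Nv+3|\nabla g|\one_{\{|\nabla g|>\eps Ng\}}+v\quad\text{a.e.}
$$
Thus $\int|\nabla v|^2\le27\eps^2\int N^2v^2+C\DD(g)$. As $16\cdot27\eps^2<1/2$, inequality \eqref{U} yields $\int|\nabla v|^2\le C\DD(g)$. By Gross's inequality and $\int v^2\le1$,
$$
\int v^2\log^+v^2\le\Ent(v^2)+\int v^2\le C\DD(g).
$$
Finally,
$$
\Ent(g^2)=\int(g^2\log g^2-g^2+1)\le C\int(g-1)^2(1+\log^+g).
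$$
On $\{g\le N\}$ the last integrand is at most $N(g-1)^2$. On $\{g>N\}$ we have $v=g-1$, and it is at most $v^2(2+\log^+v)$. This proves \eqref{MLS}.

\emph{Step 3: the transportation inequality.}
Let $\psi$ be bounded and continuous, let $0<\eta\le\eps$, and set
$$
\varphi_\lambda(x):=\inf_y\{\lambda\psi(y)+\eta c(x,y)\},\qquad 0<\lambda\le1 .
$$
The infimum is attained, at a bounded distance from $x$. So $\varphi$ is bounded, Lipschitz in $\lambda$, and locally Lipschitz in $x$ with a gradient of at most linear growth. For a.e. $(\lambda,x)$, if $y$ is a minimizer and $h=x-y$, then
$$
\varphi-\lambda\partial_\lambda\varphi=\eta c(x,y),\qquad \nabla\varphi=\eta\nabla_xc(x,y),\qquad|\nabla_xc|\le3|h|+N|\nabla\theta(h)| .
$$
In particular $|\nabla_xc|^2/N\le18c$. Take $g=e^{\varphi_\lambda/2}$. Where $|\nabla g|>\eps Ng$, we have $|\nabla_xc|>2N$, which forces $|\nabla_xc|\le6|h|$. Hence \eqref{MLS} gives, for a.e. $\lambda$,
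$$
\Ent(e^{\varphi})\le C\eta\int(\varphi-\lambda\partial_\lambda\varphi)e^\varphi .
$$
Choose $\eta$ with $C\eta\le1$. Then $k(\lambda):=\lambda^{-1}\log\int e^{\varphi_\lambda}$ satisfies
$$
\lambda^2k'(\lambda)\int e^\varphi=\Ent(e^\varphi)-\int(\varphi-\lambda\partial_\lambda\varphi)e^\varphi\le0 .
$$
Since $\varphi_\lambda\le\lambda\psi$, we obtain $k(1)\le k(0+)\le\int\psi$. Consequently
$\int\varphi_1\,d\gamma'-\int\psi\,d\gamma\le\bH(\gamma'|\gamma)$, and Kantorovich duality gives the lemma with constant $1/\eta$.
\end{proof}

We turn to the solution map. Write $B=B(x_0,R)$, and put $B_t:=B(x_0,R+T-t)$ and $\|g\|_{r,t}:=\|g(t)\|_{H^r(B_t)}$. Convolution with $G(t-\tau)$ maps $C_c^\infty(B_t)$ into $C^\infty_c(B_\tau)$ and gains one derivative. So \eqref{dual} gives, for $r\ge0$,
\begin{equation}\label{energy}
\|Ig\|_{r+1,t}\le C\int_0^t\|g\|_{r,\tau}\,d\tau .
\end{equation}
Together with the boundedness of $g_{t,x}$ in $\HH_T$, this implies
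\begin{equation}\label{CM}
\|Z^h\|_\infty+\sup_t\|Z^h\|_{3/2+\alpha,\,t}\le C|h|,\qquad\text{and so}\qquad d_{3/2+\alpha}\le Cd_{CM}.
\end{equation}

Fix $0<\sigma<\alpha$ and let $X:=L^2(0,T;H^\sigma(B_0))$. By \eqref{incr}, $\ee\|Z\|_X^2<\infty$. For $z\in X$ put
$$
N(z):=1+\inf_{k\in\HH_T}\big(|k|+\|z-Z^k\|_X^2\big).
$$
This function is convex, $N(z)\le1+\|z\|_X^2$, and $|N(z+Z^h)-N(z)|\le|h|$.

\begin{lem}\label{det}
Let $z\in\CC\cap X$, $h\in\HH_T$, $u=\Phi(z)$ and $v=\Phi(z+Z^h)$. The following bounds hold with $C$ independent of $z$ and $h$.
\begin{itemize}
\item[(i)] $d_1(u,v)\le C|h|$.
\item[(ii)] $d_{1+\sigma}(u,v)\le C(1+|h|+\|z\|_X)$.
\item[(iii)] Suppose that $b'$ is Lipschitz, and that either $\sigma\le1/2$, or $\beta\le1$ and $b''\in L^1$. Then
$$
d_{1+\sigma}(u,v)^2\le C\big(|h|^2+N(z)\theta(h)\big).
$$
\end{itemize}
\end{lem}

\begin{proof}
Put $D:=v-u$ and $\Psi:=b(u+D)-b(u)$, so that $D=Z^h+I\Psi$. By \eqref{sup} and \eqref{CM}, $\|D\|_\infty\le L:=C_0|h|$, and so $|\Psi|\le KL$. Then \eqref{energy} gives $\|D\|_{1,t}\le CL$, which proves (i). It also gives
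\begin{equation}\label{reduce}
d_{1+\sigma}(u,v)\le C|h|+C\int_0^T\|\Psi\|_{\sigma,t}\,dt .
\end{equation}

By \eqref{energy} with $r=0$ and Gronwall's lemma, $\|u-z\|_{1,t}\le C(1+\|z\|_X)$. Since $b$ is Lipschitz,
\begin{equation}\label{comp}
\|b(g)\|_{r,t}\le C(1+\|g\|_{r,t}),\qquad0\le r\le1 .
\end{equation}
Applying this to $u$ and to $u+D$, we obtain (ii).

To prove (iii), fix $k\in\HH_T$, put $A:=1+|k|$, and let $U$ solve $U=Z^k+Ib(U)$. As above, $\|U\|_\infty+\|U\|_{1,t}\le CA$. If $\beta\le1$, then $\frac32+\alpha\ge2$, and \eqref{energy}, \eqref{CM} and \eqref{comp} give
\begin{equation}\label{H2}
\|U\|_{2,t}\le CA .
\end{equation}
The function $Y:=u-U$ satisfies $Y=w+(z-Z^k)+I(b(U+Y)-b(U))$. By Gronwall's lemma again,
\begin{equation}\label{Y}
\int_0^T\|Y\|^2_{\sigma,t}\,dt\le C(1+\|z-Z^k\|_X^2).
\end{equation}
Define
$$
q(p):=\sup_{|a|\le L}|b'(p+a)-b'(p)|,\qquad q_*:=\sup q\le C\min(L,1).
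$$
We claim that, for every $t$,
\begin{equation}\label{claim}
\|\Psi\|_{\sigma,t}^2\le C\big(L^2+q_*^2\|Y\|_{\sigma,t}^2+Lq_*A\big).
\end{equation}
Since $q_*^2+Lq_*\le C\theta(h)$, assertion (iii) follows from \eqref{reduce}, \eqref{Y} and \eqref{claim} on taking the infimum over $k$.

Fix $t$ and work on the ball $B_t$. By real interpolation, uniformly in $t$,
$$
\|g\|_{H^\sigma}^2\asymp\int_0^1\KK(\ell,g)^2\frac{d\ell}{\ell^{1+2\sigma}},\qquad
\KK(\ell,g):=\inf_{g=g_0+g_1}\big(\|g_0\|_{L^2}+\ell\|g_1\|_{H^1}\big).
$$
Given a decomposition $Y=Y_0+Y_1$ with $Y_1\in H^1$, put $V:=U+Y_1$ and $\Psi_1:=b(V+D)-b(V)$. Then
$$
|\Psi-\Psi_1|\le q_*|Y_0|,\qquad|\Psi_1|\le KL,\qquad|\nabla\Psi_1|\le K|\nabla D|+q(V)|\nabla V| .
$$
With $J:=\|q(V)\nabla V\|_{L^2}$, we deduce
\begin{equation}\label{Kf}
\KK(\ell,\Psi)\le q_*\|Y_0\|_{L^2}+C\ell(L+J).
\end{equation}

\emph{Case 1: $\sigma\le1/2$.} We have $J\le q_*(CA+\|\nabla Y_1\|_{L^2})$, and also $\KK(\ell,\Psi)\le\|\Psi\|_{L^2}\le CL$. Hence
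$$
\KK(\ell,\Psi)\le C\big(q_*\KK(\ell,Y)+\ell L+\min(L,\ell q_*A)\big).
$$
Since $\int_0^\infty\min(L,\ell q_*A)^2\ell^{-2}d\ell=2Lq_*A$, this gives \eqref{claim}.

\emph{Case 2: $\beta\le1$ and $b''\in L^1$.} Now $\int_\rr q\le2L\|b''\|_{L^1}$, so $\Theta(p):=\int_{-\infty}^pq^2$ is bounded by $CLq_*$. We use an integration by parts that is classical for composition operators on Sobolev spaces. Write
$$
J^2=\int_{B_t}\nabla[\Theta(V)]\cdot\nabla U+\int_{B_t}q(V)^2\,\nabla V\cdot\nabla Y_1 .
$$
By Green's formula, the trace theorem and \eqref{H2}, the first term is at most $CLq_*A$. The second is at most $Jq_*\|\nabla Y_1\|_{L^2}$. Therefore $J\le C(Lq_*A)^{1/2}+q_*\|\nabla Y_1\|_{L^2}$, and \eqref{Kf} gives
$$
\KK(\ell,\Psi)\le C\big(q_*\KK(\ell,Y)+\ell L+\ell(Lq_*A)^{1/2}\big).
$$
As $\sigma<1$, this again implies \eqref{claim}.
\end{proof}

\subsection{The proof of Theorem \ref{rigid}}

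We first define the statistics. Fix a nonzero real radial $\zeta\in C_c^\infty(\rr^3)$, supported in the unit ball, with $\int\zeta=0$. Then
$$
p(\xi):=(1+|\xi|)\,|\hat\zeta(\xi)|\le C\min(1,|\xi|^2).
$$
Fix also $\kappa\in C_c^\infty((0,1))$ with $\kappa\ge0$ and $\int\kappa=1$. Put $\zeta_\lambda=\lambda^3\zeta(\lambda\,\cdot)$ and $\kappa_\delta=\delta^{-1}\kappa(\cdot/\delta)$. For $g\in\CC$ and $t>\delta$, define
$$
P_\lambda g(t):=\zeta_\lambda*g(t),\qquad
M_{\lambda}g(t):=2\int\kappa_\delta(r)\cos(r\sqrt{-\Delta})\,P_\lambda g(t-r)\,dr .
$$
We suppress $\delta$ from the notation. The operator $M_\lambda$ is a space-time convolution with a smooth kernel supported in $\{0<r<\delta,\ |y|\le\delta+1/\lambda\}$. In particular it uses only the past of $g$.

Let $\psi_0,\chi_0\in C_c^\infty(\rr^4)$ be supported in the balls of radii $1$ and $3$ about the origin, with $\int\psi_0=1$ and $\chi_0=1$ on the ball of radius $2$. An \emph{admissible pair} is a pair
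$$
\psi=\psi_0((\cdot-a)/\varrho),\qquad\chi=\chi_0((\cdot-a)/\varrho),
$$
where $a\in\rr^4$ and $\varrho>0$ are rational, and the closed ball of centre $a$ and radius $3\varrho$ lies in $(0,T)\times\rr^3$. For such a pair, for $\delta<\varrho/3$ and for $\lambda\ge\max(1,3/\varrho)$, put
$$
S_\lambda(g):=\lambda^{2\alpha}\iint P_\lambda g\;\Box(\psi M_\lambda g)\,dxdt,\qquad
n_\lambda(g):=\lambda^\alpha\big\|p(-i\nabla_x/\lambda)(\chi g)\big\|_{L^2(\rr^4)} .
$$
On $\Sigma:=\operatorname{supp}\psi$, the functions $P_\lambda g$ and $M_\lambda g$ do not change if $g$ is replaced by $\chi g$.

\begin{lem}\label{stable}
Fix $\psi,\chi,\delta$. Let $u,v\in\CC$ with $\chi(u-v)\in L^2(\rr;H^{1+\alpha})$. If $n_{\lambda}(u)$ and $n_{\lambda}(v)$ are bounded along a sequence $\lambda\to\infty$, then $S_\lambda(u)-S_\lambda(v)\to0$ along that sequence.
\end{lem}

\begin{proof}
The spatial Fourier transform of the kernel of $M_\lambda$ is $m(r,\xi)=2\kappa_\delta(r)\cos(r|\xi|)\hat\zeta(\xi/\lambda)$. When $\Box$ is applied, the terms of order $|\xi|^2$ cancel:
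$$
(\partial_r^2+|\xi|^2)m=2\big(\kappa_\delta''(r)\cos(r|\xi|)-2\kappa_\delta'(r)|\xi|\sin(r|\xi|)\big)\hat\zeta(\xi/\lambda).
$$
Hence $m$, $\partial_rm$, $\xi m$ and $(\partial_r^2+|\xi|^2)m$ are all bounded by $C_\delta\lambda\,p(\xi/\lambda)$. The Leibniz rule and Plancherel's theorem give $\|\Box(\psi M_\lambda g)\|_{L^2}\le C\lambda^{1-\alpha}n_\lambda(g)$. Also $\|P_\lambda g\|_{L^2(\Sigma)}\le\lambda^{-\alpha}n_\lambda(g)$. Since $S_\lambda$ is a quadratic form,
$$
|S_\lambda(u)-S_\lambda(v)|\le C\lambda\,n_\lambda(u-v)\big(n_\lambda(u)+n_\lambda(v)\big).
$$
Because $1+\alpha<2$, the multiplier $\lambda^{1+\alpha}p(\xi/\lambda)$ is bounded by $C|\xi|^{1+\alpha}$ and tends to $0$ pointwise. So $\lambda\,n_\lambda(u-v)\to0$ by dominated convergence.
\end{proof}

In the next two lemmas, $u=\Phi(Z)$ is the solution of \eqref{SPDE}.

\begin{lem}\label{density}
For $0<t\le T$ and $x\in\rr^3$, the law of $u(t,x)$ is equivalent to Lebesgue measure.
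\end{lem}

\begin{proof}
Let $0<\eps<t$ and $h:=g_{t,x}\one_{(t-\eps,t)}$. The function $Z^h$ vanishes before time $t-\eps$. By the Cauchy--Schwarz inequality, $|Z^h|\le|h|^2=Z^h(t,x)$ on $[0,t]\times\rr^3$. Gronwall's lemma on $[t-\eps,t]$ therefore gives, for all $z\in\CC$ and $r\in\rr$,
$$
\big|\Phi(z+rZ^h)(t,x)-\Phi(z)(t,x)-r|h|^2\big|\le\big(\cosh(\sqrt K\eps)-1\big)|r|\,|h|^2 .
$$
For small $\eps$, the map $r\mapsto\Phi(z+rZ^h)(t,x)$ is thus a bi-Lipschitz bijection of $\rr$. Now write $Z=Z'+|h|^{-2}F(h)Z^h$, where $Z'$ is independent of $F(h)$, and condition on $Z'$.
\end{proof}

\begin{lem}\label{limit}
There is $c_0>0$ with the following property. For every admissible pair there is a constant $C_\psi$, independent of $\delta$, such that
$$
n_\lambda(u)\le C_\psi+o(1),\qquad
\Big|S_\lambda(u)-c_0\iint t\,\psi\,b'(u)\,dxdt\Big|\le C_\psi\sqrt\delta+o(1).
$$
Here $o(1)$ denotes random variables that tend to $0$ in probability as $\lambda\to\infty$ with $\delta$ fixed.
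\end{lem}

\begin{proof}
\emph{Step 1: concentration.} Since $p(\xi)\le C|\xi|$,
\begin{equation}\label{smooth}
n_\lambda(g)\le C\lambda^{\alpha-1}\|\chi g\|_{L^2(\rr;H^1)} .
\end{equation}
We have $u-Z=w+Ib(u)$. By \eqref{sup} and \eqref{energy}, the latter applied to a large ball,
\begin{equation}\label{rest}
\ee\|\chi(u-Z)\|^2_{L^2(\rr;H^1)}<\infty,\qquad\text{and hence}\qquad\ee\,n_\lambda(u-Z)^2\to0 .
\end{equation}
The bound $p(\xi)^2\le C\int_{|y|<1}|e^{iy\cdot\xi}-1|^2dy$ and \eqref{incr} give $\ee\,n_\lambda(Z)^2\le C$.

Let $[\,\cdot\,]_\lambda$ be one of the seminorms
$$
n_\lambda(g),\qquad\lambda^\alpha\|P_\lambda g\|_{L^2(A)},\qquad\lambda^\alpha\|(M_\lambda-P_\lambda)g\|_{L^2(A)},
$$
where $A\subset\Sigma$ is a Borel set. Each is at most $3n_\lambda(g)$, so $[Z^h]_\lambda\le C\lambda^{\alpha-1}|h|$ by \eqref{CM} and \eqref{smooth}. By the Gaussian Poincar\'e inequality, the variance of $[Z]_\lambda$ is $O(\lambda^{2\alpha-2})$. Thus
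\begin{equation}\label{conc}
[Z]_\lambda-\big(\ee[Z]_\lambda^2\big)^{1/2}\longrightarrow0\quad\text{in }L^2(\Omega).
\end{equation}
With \eqref{rest}, this proves the first assertion.

\emph{Step 2: two variances.} The measure $\mu_0(d\xi):=|\xi|^{-2}|\hat\zeta(\xi)|^2\mu(d\xi)$ is finite and absolutely continuous. Put $c_0:=\mu_0(\rr^3)/2$. By scaling, uniformly on $\Sigma$,
\begin{equation}\label{var1}
\lambda^{2\alpha}\,\ee|P_\lambda Z(t,x)|^2=\int_0^t\!\!\int\sin^2(\lambda\tau|\xi|)\,\mu_0(d\xi)\,d\tau\longrightarrow c_0t .
\end{equation}
In the same way,
$$
\lambda^{2\alpha}\,\ee|(M_\lambda-P_\lambda)Z(t,x)|^2=\int_0^t\!\!\int\Gamma(\tau,\lambda|\xi|)^2\,\mu_0(d\xi)\,d\tau,
$$
where
$$
\Gamma(\tau,\omega):=2\int_0^\tau\kappa_\delta(r)\cos(r\omega)\sin((\tau-r)\omega)\,dr-\sin(\tau\omega).
$$
Always $|\Gamma|\le3$. For $\tau\ge\delta$ we have $\Gamma(\tau,\omega)=\int\kappa_\delta(r)\sin((\tau-2r)\omega)\,dr$, so $|\Gamma|\le|\hat\kappa(2\delta\omega)|$, which tends to $0$ as $\omega\to\infty$. In view of \eqref{conc},
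\begin{equation}\label{var2}
\lambda^\alpha\|(M_\lambda-P_\lambda)Z\|_{L^2(\Sigma)}\le(18c_0|\Sigma|\delta)^{1/2}+o(1).
\end{equation}

Moreover, for every bounded measurable function $V$ on $\Omega\times\Sigma$,
\begin{equation}\label{LLN}
\lambda^{2\alpha}\iint_\Sigma V\,(P_\lambda Z)^2\,dxdt\longrightarrow c_0\iint_\Sigma tV\,dxdt\quad\text{in }L^1(\Omega).
\end{equation}
Indeed, by \eqref{conc} and \eqref{var1}, this holds when $V$ is a bounded random variable times $\one_A$. Such functions span a dense subspace of $L^2(\Omega\times\Sigma)$, and $\lambda^{2\alpha}(P_\lambda Z)^2$ is bounded in that space because $Z$ is Gaussian.

\emph{Step 3: linearization of the drift.} We claim that
\begin{equation}\label{lin}
\lambda^\alpha\big(P_\lambda b(u)-b'(u)P_\lambda Z\big)\longrightarrow0\quad\text{in }L^2(\Omega\times\Sigma).
\end{equation}
This is an elementary form of Bony's paralinearization. For $|y|<1$, write $\Delta_\lambda g:=g(t,x-y/\lambda)-g(t,x)$, so that $P_\lambda g=\int\zeta(y)\Delta_\lambda g\,dy$. We have
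$$
\Delta_\lambda b(u)=(b'(u)+e_\lambda)\,\Delta_\lambda u,\qquad|e_\lambda|\le2K,
$$
with $e_\lambda:=0$ where $\Delta_\lambda u=0$. By Lemma \ref{density}, $b$ is almost surely differentiable at $u(t,x)$. Since $u$ is continuous, $e_\lambda\to0$ a.e. on $\Omega\times\Sigma\times\{|y|<1\}$, and hence in $L^4$. On this product space, $\lambda^\alpha\Delta_\lambda Z$ is bounded in $L^4$ by \eqref{incr}, and $\lambda^\alpha\Delta_\lambda(u-Z)\to0$ in $L^2$ by \eqref{rest}. H\"older's inequality gives \eqref{lin}.

\emph{Step 4: use of the equation.} For each $x$, the process $P_\lambda u(\cdot,x)$ is $C^1$ and satisfies
$$
d(\partial_tP_\lambda u)=\big(\Delta P_\lambda u+P_\lambda b(u)\big)dt+\int_{\rr^3}\zeta_\lambda(x-y)F(dt,dy).
$$
The field $\Xi:=\psi M_\lambda u$ is smooth, compactly supported in $(0,T)\times\rr^3$, and \emph{adapted}. Integration by parts and the stochastic Fubini theorem give
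$$
S_\lambda(u)=\lambda^{2\alpha}\iint\Xi\,P_\lambda b(u)\,dxdt+\lambda^{2\alpha}\iint P_\lambda\Xi\;F(dt,dx),
$$
where the last term is an It\^o integral. We have $|\xi|^{\beta-3}|\hat\zeta(\xi/\lambda)|^2\le C\lambda^{\beta-3}=C\lambda^{-1-2\alpha}$, and $\ee\|\Xi\|_{L^2}^2\le C\lambda^{-2\alpha}$ by Step 1. So the second moment of that term is
$$
\lambda^{4\alpha}\,\ee\int_0^T\|P_\lambda\Xi(t)\|_\HH^2\,dt\le C\lambda^{-1}.
$$
In the other term we use \eqref{lin}, and we replace $M_\lambda u$ by $M_\lambda Z$ by means of \eqref{rest}. This gives
$$
S_\lambda(u)=\lambda^{2\alpha}\iint\psi\,b'(u)(P_\lambda Z)^2+\lambda^{2\alpha}\iint\psi\,b'(u)\,P_\lambda Z\,(M_\lambda-P_\lambda)Z+o(1).
$$
By \eqref{LLN}, the first term tends to $c_0\iint t\psi b'(u)$. By the Cauchy--Schwarz inequality, \eqref{var2} and \eqref{LLN}, the absolute value of the second is at most $C_\psi\sqrt\delta+o(1)$.
\end{proof}

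\begin{proof}[Proof of Theorem \ref{rigid}]
There are countably many admissible pairs and rational values of $\delta$. Choose a sequence $\lambda_j\to\infty$ along which all the corresponding terms $o(1)$ in Lemma \ref{limit} tend to $0$ almost surely. Put
$$
\Lambda_\psi(g):=\iint t\,\psi\,b'(g)\,dxdt .
$$
Let $\CC_0$ be the set of $g\in\CC$ such that, for every admissible pair and every rational $\delta\in(0,\varrho/3)$,
$$
\limsup_jn_{\lambda_j}(g)<\infty,\qquad\limsup_j|S_{\lambda_j}(g)-c_0\Lambda_\psi(g)|\le C_\psi\sqrt\delta .
$$
This is a Borel set, and $\pp_\nu(\CC_0)=1$.

Let $u,v\in\CC_0$ with $u-v\in L^2H^{1+\alpha}_{\rm loc}(O)$, and take an admissible pair with $\operatorname{supp}\chi\subset O$. Lemma \ref{stable} gives $c_0|\Lambda_\psi(u)-\Lambda_\psi(v)|\le2C_\psi\sqrt\delta$. Letting $\delta\to0$, we get $\Lambda_\psi(u)=\Lambda_\psi(v)$. Thus the mollifications of $t(b'(u)-b'(v))$ at small rational scales vanish at the rational points of any relatively compact open subset of $O$. By continuity they vanish on all of that subset. Hence $b'(u)=b'(v)$ a.e. in $O$.
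\end{proof}

\subsection{The proofs of Theorem \ref{main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: reduction to finite dimensions.}
Let $(e_i)$ be an orthonormal basis of $\HH_T$, and identify $\rr^n$ with the span of $e_1,\dots,e_n$. The field $Z_n:=\sum_{i\le n}F(e_i)Z^{e_i}$ is the conditional expectation of $Z$ given $F(e_1),\dots,F(e_n)$. Hence $\ee\|Z_n\|_X^2\le\ee\|Z\|_X^2$, and $Z_n\to Z$ in $\CC$ almost surely by vector-valued martingale convergence. The law $\pp_n$ of $\Phi(Z_n)$ therefore converges weakly to $\pp_\nu$.

To prove $\bT_p$ for $\pp_\nu$, it suffices to prove it for $\pp_n$ with a constant independent of $n$ (compare \cite{DGW}). Indeed, $W_{p,d}$ is jointly lower semicontinuous for weak convergence, because $d$ is lower semicontinuous. If $\rho$ is a bounded continuous density with respect to $\pp_\nu$, then the normalized measures $\rho\pp_n$ converge weakly to $\rho\pp_\nu$, and their relative entropies converge. A general density of finite entropy is an $L^1$ limit of such densities, again with convergence of the entropies.

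The measure $\pp_n$ is the image of $\gamma$ under $x\mapsto\Phi(Z^x)$. A measure $\qq=\rho\pp_n$ is the image of $\gamma':=\rho(\Phi(Z^x))\gamma(dx)$, and $\bH(\gamma'|\gamma)=\bH(\qq|\pp_n)$. Every coupling of $\gamma'$ and $\gamma$ gives a coupling of $\qq$ and $\pp_n$.

\emph{Step 2: sufficiency in {\rm(c)}.}
For $s\le1$ and any $b$, Lemma \ref{det}(i) and Talagrand's inequality give $\bT_2$. Let $s=1+\sigma$ with $0<\sigma<\alpha$. If $\beta\ge1$, then $\sigma<1/2$, so Lemma \ref{det}(iii) applies in all the cases of (c). The function $x\mapsto N(Z^x)$ is convex and $1$-Lipschitz, and its mean is at most $1+\ee\|Z\|_X^2$ for every $n$. Lemmas \ref{gauss} and \ref{det}(iii) give
$$
W_{2,d_s}^2(\qq,\pp_n)\le C\,\bH(\qq|\pp_n),
$$
with $C$ independent of $n$. The same argument proves the assertions on $\bT_2$ in Remark \ref{rem}.

\emph{Step 3: sufficiency in {\rm(b)}.}
Let $s=1+\sigma$ as above. By Lemma \ref{det}(ii), applied with $z$ distributed as $Z_n$, and Talagrand's inequality,
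\begin{equation}\label{defect}
W_{1,d_s}(\qq,\pp_n)\le C\big(1+\sqrt{\bH(\qq|\pp_n)}\big)\quad\text{for all }\qq .
\end{equation}
It remains to remove the additive constant. Let $\qq=\rho\pp_n\ne\pp_n$, and put
$$
g:=|\rho-1|,\qquad\eps:=\frac12\int g\,d\pp_n\le1,\qquad\qq_\pm:=\eps^{-1}(\rho-1)_\pm\,\pp_n .
$$
Pinsker's inequality gives $\eps^2\le\bH(\qq|\pp_n)$. We also have the pointwise bound
$$
\eps g\log^+(g/\eps)\le\min(g^2,\,g+g\log^+g)\le C(\rho\log\rho-\rho+1),
$$
whence $\eps^2\bH(\qq_\pm|\pp_n)\le C\bH(\qq|\pp_n)$. We leave the common mass of $\qq$ and $\pp_n$ in place, and apply the triangle inequality and \eqref{defect} to $\qq_\pm$. This gives
$$
W_{1,d_s}(\qq,\pp_n)\le\eps\,W_{1,d_s}(\qq_+,\qq_-)\le C\sqrt{\bH(\qq|\pp_n)} .
$$

\emph{Step 4: necessity in {\rm(b)} and {\rm(c)}.}
Let $b$ be non-affine, let $s\ge1+\alpha$, and put $O:=(0,T)\times B$. Consider the admissible pairs with $\operatorname{supp}\chi\subset O$, and suppose that all the random variables $\Lambda_\psi(u)$ were almost surely constant. By mollification, $b'(u(t,x))=\ee\,b'(u(t,x))$ almost surely, for a.e. $(t,x)\in O$. By Lemma \ref{density}, $b'$ would then be constant a.e., which is excluded.

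Hence there are such a pair and $c\in\rr$ for which $A:=\{\Lambda_\psi>c\}$ satisfies $0<\pp_\nu(A)<1$. The measure $\qq:=\pp_\nu(\,\cdot\,|A)$ has a bounded density. Under any coupling $(v,u)$ of $\qq$ and $\pp_\nu$, the event
$$
\{v\in\CC_0\cap A,\ u\in\CC_0\setminus A\}
$$
has probability $1-\pp_\nu(A)>0$. On this event $\Lambda_\psi(u)\ne\Lambda_\psi(v)$, so $d_s(u,v)=\infty$ by Theorem \ref{rigid}. Thus $W_{1,d_s}(\qq,\pp_\nu)=\infty$, and both $\bT_1$ and $\bT_2$ fail.

\emph{Step 5: the affine case.}
Let $b(p)=b_0+b_1p$. Then $D:=\Phi(z+Z^h)-\Phi(z)$ solves $D=I(f*h+b_1D)$ and does not depend on $z$. Convolution with $G(t)$ has norm at most $T$ on $\dot H^{1/2+\alpha}$. By iteration, the norm of $D$ in $L^2(0,T;\dot H^{1/2+\alpha})$ is at most $C|h|$. So $D=Z^{h'}$ with $|h'|\le C|h|$. Talagrand's inequality and Step 1 give $\bT_2$ for $d_{CM}$. By \eqref{CM}, it follows for $d_s$ whenever $s\le\frac32+\alpha$.

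Conversely, take a nonzero $\chi\in C_c^\infty((0,T)\times B)$, and put $D_\lambda:=\chi\cos(\lambda(x_1-t))$ for large $\lambda$. Since the cosine is a free wave, $(\Box-b_1)D_\lambda$ has norm $O(\lambda^{3/2+\alpha})$ in $L^2(0,T;H^{1/2+\alpha})$. It therefore equals $f*h$ with $|h|\le C\lambda^{3/2+\alpha}$, and $\Phi(Z+Z^h)=\Phi(Z)+D_\lambda$. By the Cameron--Martin theorem, the law $\qq_\lambda$ of this field satisfies
$$
\bH(\qq_\lambda|\pp_\nu)\le\tfrac12|h|^2\le C\lambda^{3+2\alpha}.
$$
Choose $t$ with $\chi(t,\cdot)\ne0$. Then $\|D_\lambda(t)\|_{H^{-s}}\le C\lambda^{-s}$, so the functional $g\mapsto\int g(t,x)D_\lambda(t,x)dx$ is $C\lambda^{-s}$-Lipschitz for $d_s$. Its means under $\qq_\lambda$ and $\pp_\nu$ differ by $\|D_\lambda(t)\|_{L^2}^2\ge c>0$. Thus $W_{1,d_s}(\qq_\lambda,\pp_\nu)\ge c'\lambda^s$, and $\bT_1$ forces $s\le\frac32+\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
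Part (a) follows from Steps 4 and 5 above and \eqref{CM}. In (b), $b'$ is injective. By Theorem \ref{rigid}, the two paths agree a.e. on the open set, and hence everywhere on it by continuity. In particular $\CC_0\cap(\CC_0+g)=\emptyset$ for every nonzero smooth $g$, while these two sets carry $\pp_\nu$ and its translate by $g$ respectively.
\end{proof}

\end{document}
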